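\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}

\title{Synchronization Error of a Diffusing Molecular Clock: A Sharp Low-Drift Law for Periodic Release and Bounded Error for an Aperiodic Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synchronous molecular communication relies on a global clock whose ticks travel by diffusion. At low drift, identical clock molecules overtake one another, and a node cannot tell which tick it has just received. We determine how well time can then be kept by a node with unlimited memory and an imperfect stopwatch, a model that includes every Markov jump device with bounded rates. For any fixed periodic schedule of $M$ molecules per slot and lossless inverse Gaussian delays $E$, the least mean-square error near time $t$ is $(1+o(1))\Ex[\min(E,t)]/M$ as $t$ and the mean delay grow. Counting arrivals attains this value, whose leading term does not depend on the stopwatch. Without drift the mean-square error therefore grows like $\sqrt t$. If molecules can be lost, it grows linearly. The obstruction is periodicity: we give one schedule, omitting an arbitrarily small fraction of the ticks, under which the mean-square error stays bounded for every delay law with a positive probability of arrival.
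\end{abstract}

\section{Introduction}

Nano-scale devices that act together need a shared notion of time. This is most evident in the molecular timing channel, where the message is the release time of a molecule \cite{Eckford2007,Srinivas2012}. A release time has meaning only relative to a clock, and in a fluid the clock signal must itself be carried by molecules.

Egan, Deng, Elkashlan and Duong \cite{Egan2014} modeled this with a global clock that sends a molecule to the transmitter and the receiver in each slot. They asked how much drift the clock links need, and studied the question through capacity bounds. Their model excludes interference between slots, and they left the low-velocity regime open. These two points are connected. As the drift falls, the number of clock molecules in flight grows without bound, so the ticks can no longer be told apart.

Related work estimates a channel delay \cite{Shah2013}, an offset and skew from exchanged time stamps \cite{Lin2015}, or the start of each symbol \cite{Jamali2017}, or avoids a common clock by differential signaling \cite{Farsad2016}. To our knowledge, none of it gives a limit, valid for all algorithms, on how well a stream of identical molecules can hold a node to global time.

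In this paper, we find that limit for every fixed periodic clock at low drift, including its constant. Suppose that the clock releases $M$ molecules per slot, at distances $d_T$ and $d_R$ from the two nodes, with drift velocity $v_C$ and no loss. For imperfect local clocks that advance at the correct average rate, the least long-run mean-square disagreement is asymptotic to
\begin{align}\label{eq:headline}
\frac{d_T+d_R}{Mv_C}\qquad (v_C\to0).
\end{align}
At zero drift no algorithm keeps the error bounded. We then show that a slightly aperiodic clock needs no drift at all.

The closest mathematical results concern randomly perturbed lattices observed with an exact ruler. The underlying lattice can be recovered \cite{Yakir2022}. In one dimension, a deleted point can be detected if the perturbations have finite mean \cite{Holroyd2013}, but not if they are symmetric stable of index below one \cite{Peres2014}. Our converse borrows from Peres and Sly \cite{Peres2014} the idea of hiding a missing point along a random path and controlling the result by a second moment. Here a whole period of time must be hidden, together with its molecules, and the cost must be found with its exact constant. The event being hidden is the cycle slip familiar from phase-locked loops \cite{Viterbi1963}.

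\section{System Model}

\subsection{Network Topology and Synchronization}

As in \cite{Egan2014}, the network has a global clock, a transmitter and a receiver. We call the last two \emph{nodes} and measure time in slots. We make the following assumptions.
\begin{enumerate}
\item From time $0$ on, the clock releases molecules on a deterministic \emph{schedule} known to the nodes, with at most $M$ releases in each slot $[j,j+1)$.
\item Each release sends one molecule along each clock link. All delays are independent, and those on one link have the same law.
\item Clock molecules are identical and are absorbed on arrival.
\item Each node has a stopwatch, independent of everything else.
\item The nodes have unlimited memory, computation and private randomness, and exchange no messages.
\end{enumerate}
Fix phases $\phi_1,\dots,\phi_M\in[0,1)$, not necessarily distinct. A schedule is \emph{periodic on an interval} if its releases there are exactly the points $j+\phi_\nu$, $j\in\mathbb Z$, $1\le\nu\le M$. It is \emph{periodic} if this holds on $[0,\infty)$. Any repeating pattern has this form when its period is taken as the slot.

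A \emph{stopwatch} is a nondecreasing process $S(t)$ with $S(0)=0$ whose increment paths on different slots are i.i.d. We assume that $S(1)$ has mean $1$ and a finite exponential moment.

The stopwatch is \emph{imperfect} if it can mistake $L+1$ slots for $L$, for some $L\ge1$. Precisely, there are coupled random paths $S^+$ and $S^-$, whose laws have bounded densities with respect to those of $S|_{[0,L+1]}$ and $S|_{[0,L]}$, such that
\begin{align}\label{eq:imperfect}
S^+=S^-\circ w_0 .
\end{align}
Here $w_0:[0,L+1]\to[0,L]$ is a possibly random piecewise linear bijection with slopes in $[1/2,1]$. There are two main examples.

\emph{Chemical devices.} Let $S=\Pi/R$, where $\Pi$ is a Poisson process of rate $R$. Take $L=1$ and $S^\pm\equiv0$. By uniformization, a node with this stopwatch can simulate any time-homogeneous Markov jump process with total jump rate at most $R$ whose state also reacts to each arrival. The number of states is unrestricted.

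\emph{Accurate analog clocks.} Let $S$ run on each slot at an independent rate, uniform on $[1-\epsilon,1+\epsilon]$, for any $\epsilon\in(0,1)$. Take $L>1/\epsilon$. Draw the rates of $S^+$ uniformly from a tiny interval around $1$, and the first $L-1$ rates of $S^-$ from a tiny interval around $1+1/L$. Choose the last rate so that $S^-(L)=S^+(L+1)$. Then \eqref{eq:imperfect} holds with $w_0=(S^-)^{-1}\circ S^+$.

\subsection{Channel Model and Clock Readings}

On a link of length $d$ with drift $v_C\ge0$ and diffusion variance $\sigma^2$, the delay $E$ has the inverse Gaussian (IG) density
\begin{align}\label{eq:IG}
f(x)=\sqrt{\frac{\lambda}{2\pi x^3}}\exp\Big(\frac\lambda\mu-\frac{\lambda}{2x}-\kappa x\Big),\quad x>0,
\end{align}
where $\mu=d/v_C\in(0,\infty]$, $\lambda=d^2/\sigma^2$ and $\kappa=\lambda/(2\mu^2)$.

Some results allow other media. Let $q=\Pr(E=\infty)<1$ be the loss probability. A delay law is \emph{regular} if, given $E<\infty$, it has a positive $C^1$ density $f$ on $(0,\infty)$ with $f'/f$ bounded below, and
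\begin{align}\label{eq:regular}
|f'/f|\le\gamma\ \text{ on }[1,\infty),\qquad \int_1^\infty x^2\gamma^2f\,dx<\infty
\end{align}
for some nonincreasing function $\gamma$. The IG law is regular, with $\gamma(x)=(3+\lambda)/(2x)+\kappa$. For fixed $\lambda$, the bounds are uniform in $\mu\ge1$. We write
\begin{align*}
\bar F(x)=\Pr(E>x),\qquad B(t)=\Ex[\min(E,t)]=\int_0^t\bar F .
\end{align*}

The \emph{record} $O_t$ of a node consists of $S(t)$ and the unlabeled stamps $S(y)$ of all arrivals $y\le t$. A \emph{reading} is $\psi_t=\psi(O_t)$, where the rule $\psi$ may be randomized but has no other access to $t$. Any rule can be right at one instant, so we average over a short window. With $n=\lfloor t^{3/4}\rfloor$, define
\begin{align}\label{eq:risk}
\mathcal E(t)=\inf_\psi\frac1{n+1}\sum_{j=0}^{n}\Ex\big[(\psi_{t+j}-t-j)^2\big].
\end{align}
A lower bound on $\mathcal E(t)$ applies even to rules designed for that one window.

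\section{Synchronization Error}

We first bound the error of a simple counter. We then show that at low drift no rule improves on it asymptotically. Finally, we change the schedule.

\subsection{Error Upper Bound}

Let $N(t)$ be the number of arrivals by time $t$, and let $h(t)=t-B(t)$. The \emph{counting rule} is $\psi_t=h^{-1}(N(t)/M)$. It ignores the stopwatch.

\begin{lemma}[Counting]\label{lem:count}
For a periodic schedule and a regular delay law with $q=0$, the counting rule satisfies, for $t>0$,
\begin{align*}
\Ex[(\psi_t-t)^2]\le\Big(\frac{t}{h(t)}\Big)^2\Big(\frac{B(t)+1}{M}+1\Big).
\end{align*}
\end{lemma}
\begin{proof}
The count $N(t)$ is a sum of independent indicators. Comparing sums of monotone functions with integrals gives $|\Ex N(t)/M-h(t)|\le1$ and $\Var\,N(t)\le M(B(t)+1)$. Since $h$ is convex, $h(0)=0$ and $h'\le1$,
\begin{align}\label{eq:chord}
\psi_t-t=\zeta\,\big(N(t)/M-h(t)\big)\quad\text{with }1\le\zeta\le t/h(t).
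\end{align}
The bound follows.
\end{proof}

\subsection{Error Lower Bound}

The counter errs because it does not know how many molecules are in flight. A node with a good stopwatch might hope to do better by locking onto the phase of the arrivals. Our main result is that this gains nothing to leading order.

\begin{theorem}[Low-drift law]\label{thm:main}
Fix a periodic schedule, an imperfect stopwatch and $\lambda>0$. For lossless IG delays,
\begin{align*}
\mathcal E(t)=(1+o(1))\frac{B(t)}{M}\qquad\text{as }\min(t,\mu)\to\infty,
\end{align*}
and the counting rule attains this value. In particular:
\begin{enumerate}
\item if $v_C=0$, then $\mathcal E(t)\sim M^{-1}\sqrt{8\lambda t/\pi}$;
\item as $v_C\downarrow0$, both $\liminf_{t\to\infty}\mathcal E(t)$ and $\limsup_{t\to\infty}\mathcal E(t)$ are asymptotic to $d/(Mv_C)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
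\end{proof}

The error is not due to rare outliers. The proof also shows that the laws of $O_t$ and $O_{t+j}$, for integer $j\ge1$, are within total variation distance $(\frac12+o(1))j\sqrt{M/B(t)}$.

For communication, the nodes need only agree with each other. Two stopped clocks agree perfectly, so we require that the readings advance. Subscripts $T$ and $R$ identify the two links.

\begin{corollary}[Transmitter and receiver]\label{cor:two}
Let both nodes satisfy the assumptions of Theorem~\ref{thm:main}, let $\min(t,\mu_T,\mu_R)\to\infty$, and put $n=\lfloor t^{3/4}\rfloor$. If each mean reading increases by at least $(1-o(1))n$ between $t$ and $t+n$, then
\begin{align*}
\frac1{n+1}\sum_{j=0}^n\Ex[(\psi^T_{t+j}-\psi^R_{t+j})^2]\ge(1-o(1))\frac{B_T(t)+B_R(t)}{M}.
\end{align*}
Counting at both nodes attains the bound.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

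Since $B(t)\to d/v_C$, this gives \eqref{eq:headline}. For other media we obtain the following bound.

\begin{theorem}[General media]\label{thm:general}
Fix a periodic schedule, an imperfect stopwatch and a regular delay law. If $\int_0^\infty\bar F^M=\infty$, there is $c>0$ such that $\mathcal E(t)\ge c\int_0^t\bar F^M$ for all large $t$. Moreover:
\begin{enumerate}
\item if $q>0$, then $\mathcal E(t)$ has exact order $t$;
\item if $M=1$, some rule has bounded mean-square error if and only if $\Ex[E]<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Bounded Error with an Aperiodic Clock}

We now omit a few ticks. Fix $\delta\in(0,1)$, let $P_i=2^i$, and put
\begin{align}\label{eq:schedule}
\rho(x)=1-\delta\sum_{i\ge1}\frac{\sin^2(\pi x/P_i)}{i(i+1)},\qquad\Lambda(x)=\int_0^x\rho .
\end{align}
The clock releases one molecule at the integer $k\ge0$ if and only if $\lfloor\Lambda(k+1)\rfloor>\lfloor\Lambda(k)\rfloor$. Among any $m$ consecutive ticks, at most $\delta m+1$ are omitted. The use of octave-spaced tones comes from sequential ranging \cite{Goldstein1968}. Synchronization strings \cite{Haeupler2021} play a similar role for insertions and deletions.

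\begin{theorem}[Aperiodic clock]\label{thm:aperiodic}\leavevmode
\begin{enumerate}
\item For the schedule \eqref{eq:schedule} there is a single rule $\psi$ with the following property. For every stopwatch and every delay law on $[0,\infty]$ with $q<1$, there are $K,c>0$ such that
\begin{align}\label{eq:tail}
\Pr(|\psi_t-t|>x)\le Ke^{-cx^{1/6}}\quad\text{for all }t,x\ge0 .
\end{align}
\item Suppose instead that ticks are omitted from the integers so that arbitrarily long runs remain, as happens when the omissions have density zero. For lossless IG delays with $v_C=0$ and an imperfect stopwatch, every rule has unbounded mean-square error.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:aperiodic}.
\end{proof}

The rule in the first part uses no knowledge of the distance, the drift or the loss probability.

\section{Numerical Results}

Table~\ref{tab} evaluates the leading terms of Theorem~\ref{thm:main} for $d=\sigma^2=M=1$. The entries are values of the asymptotic formulas, not simulations.

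\begin{table}[h]
\centering
\caption{Leading term of the root-mean-square error, in slots.}\label{tab}
\begin{tabular}{c|ccc|cc}
$v_C$&$0$&$0$&$0$&$10^{-2}$&$10^{-3}$\\
$t$&$10^4$&$10^6$&$10^8$&$\infty$&$\infty$\\\hline
Error&$12.6$&$39.9$&$126$&$10.0$&$31.6$
\end{tabular}
\end{table}

The two formulas meet at $t=\pi\sigma^2/(8v_C^2)$, so a weak drift starts to help only on that time scale. After it, the leading term depends on drift and release rate only through $Mv_C$. The convergence in Theorem~\ref{thm:main} is not claimed to be uniform in $M$ or in the stopwatch: a very accurate stopwatch postpones the asymptotic regime.

\section{Conclusion}

A periodic clock of identical molecules needs drift to keep imperfect nodes synchronized. At low drift, the best mean-square error is asymptotically the mean delay divided by the release rate, and a counter achieves it. With loss, no drift suffices. An aperiodic schedule removes both restrictions, at the price of a clock that is no longer a finite-state device. These results concern agreement on absolute time. They do not bound the rate of codes that use only time differences. The least error over all schedules with a given release rate remains open.

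\appendices

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:general} and Corollary~\ref{cor:two}}\label{app:main}

Let $U,V$ be nonnegative functions of the delays and the stopwatch, each of mean one. We say that $(U,V)$ \emph{removes a slot at $t$} if
\begin{align*}
\Ex[U\psi(O_{t+1})]=\Ex[V\psi(O_t)]\quad\text{for every bounded }\psi .
\end{align*}
If $U,V$ have finite variance, the identity extends to randomized square-integrable readings. Writing $\sd$ for standard deviation, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:CR}
\Ex\psi_{t+1}-\Ex\psi_t\le\sd(U)\,\sd(\psi_{t+1})+\sd(V)\,\sd(\psi_t).
\end{align}
This is a variant of the Chapman--Robbins bound \cite{Chapman1951}.

\begin{lemma}[Slot removal]\label{lem:remove}
Fix $M$ and an imperfect stopwatch, and let the schedule be periodic on $[t-\ell,t+1]\subset[0,\infty)$. A slot can be removed at $t$ with the following bounds, uniformly in $t$ and in the rest of the schedule.
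\begin{enumerate}
\item[(a)] For a fixed regular delay law, once $\int_0^\ell\bar F^M$ is large enough,
$$\textstyle\Var\,U+\Var\,V\le K\big/\int_0^\ell\bar F^M .$$
\item[(b)] For lossless IG delays with fixed $\lambda$, as $\min(\ell,\mu)\to\infty$,
$$\Var\,U\le(1+o(1))\frac{M}{B(\ell)},\qquad\Var\,V=o\Big(\frac1{B(\ell)}\Big).$$
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:remove}.
\end{proof}

Suppose that a slot can be removed at each of $t,\dots,t+n-1$ with $\sd(U)\le a$ and $\sd(V)\le b$. Let $e_j$ be the root-mean-square error of $\psi$ at $t+j$, which we may assume finite, and let $\beta_j$ be its bias. By \eqref{eq:CR},
\begin{align*}
1+\beta_{j+1}-\beta_j\le ae_{j+1}+be_j .
\end{align*}
As in the van Trees inequality \cite{VanTrees1968}, we average out the bias. For $G>0$, multiply by $\min\{1,(j+1)/G,(n-j)/G\}$ and sum by parts over $0\le j<n$. Since $|\beta_j|\le e_j$,
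\begin{align}\label{eq:sum}
n-2G\le\Big(a+b+\frac1G\Big)\sum_{j=0}^ne_j .
\end{align}
Take $\ell=t$, $n=\lfloor t^{3/4}\rfloor$ and $G=t^{5/8}$. Then $G=o(n)$ and $1/G=o(t^{-1/2})$.

\emph{Theorem~\ref{thm:main}.} Lemma~\ref{lem:remove}(b) gives $a+b\le(1+o(1))\sqrt{M/B(t)}$. Since $B(t)\le t$, \eqref{eq:sum} and Cauchy--Schwarz give the lower bound.

For the upper bound, \eqref{eq:IG} gives $B(t)=O(\sqrt t)$ uniformly in $\mu\ge1$, so $h(t)/t\to1$. Also $B(t)\to\infty$, and $B(t+n)\le(1+n/t)B(t)$ by concavity. Now apply Lemma~\ref{lem:count}.

The two special cases follow from $\bar F(x)\sim\sqrt{2\lambda/(\pi x)}$ when $v_C=0$, and from $B(\infty)=\mu$. Applying \eqref{eq:CR} to indicators gives the total variation bound stated after the theorem.

\emph{Corollary~\ref{cor:two}.} Summing \eqref{eq:CR} gives $(1-o(1))n\le(a+b)\sum_j\sd(\psi_{t+j})$ at each node. So its average variance is at least $(1-o(1))B(t)/M$. The two readings are independent, and their variances add. By \eqref{eq:chord}, the counting rule has bias $o(\sqrt{B(t)})$ throughout the window. It therefore satisfies the advance condition and attains the bound.

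\emph{Theorem~\ref{thm:general}.} The lower bound follows from \eqref{eq:sum} and Lemma~\ref{lem:remove}(a). If $q>0$, then $\bar F\ge q$, while the reading $S(t)$ has mean-square error $O(t)$. If $M=1$, the integral is $B(t)$, which is bounded exactly when $\Ex[E]<\infty$. In that case Lemma~\ref{lem:count} bounds the error for $t\ge1$, and for $t<1$ the reading itself is bounded.\hfill$\square$

\section{Proof of Lemma~\ref{lem:remove}}\label{app:remove}

Constants $K$ may change from line to line. They depend on $M$, the stopwatch and the delay law. In part (b) they are independent of $\mu\ge1$.

\subsection{Two experiments with the same record}

Fix an integer $k\in[t-\ell,t-L-1]$. We couple a \emph{long} experiment, with the releases in $[0,t+1]$, and a \emph{short} one, with the releases in $[0,t]$.

Draw $(S^+,S^-,w_0)$ as in \eqref{eq:imperfect}. The long stopwatch has increments $S^+$ on $[k+1,k+L+2]$. The short one has increments $S^-$ on $[k+1,k+L+1]$. Before and after these windows, both use the same independent slot increments, with the true law. Thus
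$$S_{\rm long}=S_{\rm short}\circ w,$$
where $w(y)=y$ for $y\le k+1$, $w$ is a translate of $w_0$ on the window, and $w(y)=y-1$ afterwards. In particular $w(t+1)=t$.

Pair the molecule released at $s$ in the short experiment with the molecule of the long experiment released at $s$ if $s<k$, and at $s+1$ if $s\ge k$. Periodicity makes this possible. It leaves exactly the $M$ molecules of slot $k$ in the long experiment unpaired.

These $M$ molecules, and possibly some released before $k$, are called \emph{special} and are treated below. The others are \emph{ordinary}. In the long experiment, ordinary molecules have independent delays with the true law. If one arrives at $y$, its partner arrives at $w(y)$. The two records are then equal, provided that $w$ maps the special arrivals up to $t+1$ in the long experiment onto those up to $t$ in the short one.

A \emph{plan} $\Gamma$ consists of $k$ and the choice of special molecules. Let $U_\Gamma$ and $V_\Gamma$ be the densities of the long and short experiments with respect to the true law. Choose $\Gamma$ at random, and let $U,V$ be the averages of these densities. Then $(U,V)$ removes a slot at $t$. For an independent plan $\Gamma'$,
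\begin{align*}
1+\Var\,U=\Ex\langle U_\Gamma,U_{\Gamma'}\rangle,\qquad1+\Var\,V=\Ex\langle V_\Gamma,V_{\Gamma'}\rangle,
\end{align*}
where the inner products are in $L^2$ of the true law. Put $D=|k-k'|$. By symmetry we take $k\ge k'$ in all estimates.

Given the plan and $w$, the arrivals in each experiment will be independent of one another and of the stopwatch. Each inner product is therefore at most a stopwatch factor times the supremum, over $w$ and $w'$, of a product with one factor per molecule. The factor of a molecule is the inner product of its two likelihood ratios. The stopwatch factor is at most $K$, and equals $1$ if $D>L$. All bounds below are uniform in $w,w'$.

\subsection{Ordinary molecules}

In the long experiment, ordinary molecules have likelihood ratio $1$. In the short one, put $u=w^{-1}$, so that $1\le u'\le2$ and $0\le u(y)-y\le1$. A molecule released at $s$ and arriving at $y>s$ has likelihood ratio
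\begin{align*}
g_s(y)=u'(y)\frac{f(u(y)-s-\ind_{s\ge k})}{f(y-s)},\qquad g_s(\infty)=1,
\end{align*}
where $f=0$ on $(-\infty,0]$.

If $s\ge k$, this ratio is bounded because $f'/f$ is bounded below, and it equals $1$ for $y>k+L+1$. If $s<k$, it equals $1$ for $y<k+1$. For larger $y$ we have $y-s\ge1$, and \eqref{eq:regular} applies. Hence
\begin{align}\label{eq:g}
|g_s(y)-1|\le{}&K\ind_{k\le y\le k+L+1}\notag\\
&+K\gamma(y-s)\ind_{s<k,\;y>k+L+1}.
\end{align}

Write $\tilde g_s$ for the corresponding ratio under $\Gamma'$. A molecule that is ordinary in both plans contributes $1+\langle g_s-1,\tilde g_s-1\rangle$.

Suppose $D>L+1$. The integrand then vanishes unless $s<k'$ and $y\ge k$, so the delay $x=y-s$ exceeds $D$. For fixed $x$, at most $K$ releases satisfy $k\le s+x\le k+L+1$, and at most $Kx$ satisfy $k-x\le s<k'$. Thus
\begin{align*}
\sum_s|\langle g_s-1,\tilde g_s-1\rangle|\le K\varepsilon_D,\quad\varepsilon_D=\int_D^\infty(\gamma+x\gamma^2)f\,dx .
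\end{align*}
For $D\le L+1$, the same counting gives $\sum_s\|g_s-1\|^2\le K$, so the bound holds with $\varepsilon_D=1$. By \eqref{eq:regular} and Cauchy--Schwarz,
\begin{align}\label{eq:eps}
\sum_{D\ge0}\varepsilon_D\le L+2+\int_1^\infty(x\gamma+x^2\gamma^2)f\,dx\le K .
\end{align}
In either experiment, the stopwatch and the molecules ordinary in both plans together contribute at most $1+K\varepsilon_D$.

\subsection{Proof of part (a)}

Only the molecules of slot $k$ are special. Condition them not to arrive by $t+1$, an event of probability $p_k\ge\bar F(t+1-k)^M$. There are no special arrivals, so the records agree.

Choose $k$ with probability $p_k/Z$, where
$$\textstyle Z=\sum_kp_k\ge\int_0^\ell\bar F^M-K.$$
Each value of $D$ has probability at most $2/Z$, so \eqref{eq:eps} gives $\Var\,V\le K/Z$. In the long experiment there is an additional factor $1/p_k$ when $k=k'$. Hence
\begin{align*}
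\Var\,U\le\frac KZ+K\sum_k\Big(\frac{p_k}{Z}\Big)^2\frac1{p_k}\le\frac{2K}Z .
\end{align*}

\subsection{Proof of part (b)}

The previous construction loses a constant factor when $M=1$, and far more when $M\ge2$, since all the molecules of a slot are rarely late together. We instead pass the arrivals of slot $k$ to older molecules, one dyadic scale at a time.

\emph{Scales.} Put $\Theta=\min(\ell,\mu^2)$. For $x\ge1$ we have $f(x)\asymp x^{-3/2}e^{-\kappa x}$, and so
\begin{align*}
K^{-1}x^{-1/2}e^{-2\kappa x}\le\bar F(x)\le Kx^{-1/2}e^{-\kappa x}.
\end{align*}
Since $\kappa=\lambda/(2\mu^2)\le K/\Theta$, it follows that $B(\ell)\asymp\sqrt\Theta$. Fix $\eta\in(0,1/4)$ and let
\begin{align*}
\mathcal A=[\eta\Theta,\min\{(1-\eta)\ell,\Theta/\eta\}],\quad Z=\sum_{k:\,t-k\in\mathcal A}\bar F(t-k).
\end{align*}
The parts of $\int_0^\ell\bar F$ below $\eta\Theta$, above $(1-\eta)\ell$ and above $\Theta/\eta$ are at most $K\sqrt{\eta\Theta}$, $\eta B(\ell)$ and $K\sqrt\Theta e^{-\lambda/(2\eta)}$, respectively. The last part is empty unless $\Theta=\mu^2$. Therefore
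\begin{align}\label{eq:Z}
Z\ge(1-K\sqrt\eta-o(1))B(\ell).
\end{align}
From here on, constants may also depend on $\eta$. Choose $k$ with probability $\pi_k=\bar F(t-k)/Z$ for $t-k\in\mathcal A$. Then $\pi_k\le K/\Theta$, so each value of $D$ has probability at most $K/\Theta$. Let $r=2^I\in[\Theta^{2/3},2\Theta^{2/3})$.

\emph{The plan.} Do the following independently for each phase $\nu$. Choose independent integers $j_0,\dots,j_I$, with $j_i$ uniform on the block
\begin{align*}
\{j:\ 2^i\le k+1-j<2^{i+1}\}.
\end{align*}
Thus $j_0=k$. The molecule of phase $\nu$ in slot $j_i$ is special, of \emph{level} $i$. For $i<I$, let $y_i$ be independent and uniform on $k+L+2+[2^i,2^{i+1}]$. The $y_i$ are not part of the plan.
\begin{itemize}
\item In the long experiment, level $i<I$ arrives at $y_i$. Level $I$ is conditioned not to arrive by $t+1$.
\item In the short experiment, level $0$ is absent. Level $i\ge1$ arrives at $w(y_{i-1})=y_{i-1}-1$.
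\end{itemize}
As $r=o(\Theta)$, these releases lie in $[t-\ell,t]$ and all $y_i<t$, once $\Theta$ is large. So the records agree.

Apart from level $I$ in the long experiment, a molecule of level $i$ has a delay of order $2^i$, uniform on an interval of length of order $2^i$. Since $\kappa r\le K$, its likelihood ratio is at most $K2^{-i}2^{3i/2}=K2^{i/2}$. Its inner product with any likelihood ratio obeys the same bound.

\emph{Molecules special in both plans.} Define
\begin{align*}
X=\prod_{\nu=1}^M\prod_{i=0}^I\Big(1+K2^{i/2}\,\ind_{j_i\in\{j'_0,\dots,j'_I\}}\Big),
\end{align*}
where the slots are those chosen for phase $\nu$. The $i$th block of $\Gamma$ has $2^i$ elements and meets at most two blocks of $\Gamma'$ of level above $i$. It therefore contains at most $i+3$ of the slots $j'_0,\dots,j'_I$. It contains none unless $2^{i+1}>D$, because these slots are at most $k'$. By independence,
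\begin{align}\label{eq:X}
\Ex[X\mid k,\Gamma']&\le\prod_{i\le I:\,2^{i+1}>D}\big(1+K(i+3)2^{-i/2}\big)^M\notag\\
&\le1+K\tau_D,
\end{align}
where $\tau_D=(1+D)^{-1/3}\ind_{D\le Kr}$. Using \eqref{eq:eps},
\begin{align}\label{eq:small}
\Ex[\varepsilon_D+\tau_D]\le\frac{Kr^{2/3}}{\Theta}\le K\Theta^{-5/9}=o\Big(\frac1{B(\ell)}\Big).
\end{align}

\emph{The short experiment.} Consider a molecule of level $i$ in one plan that is ordinary in the other. Average \eqref{eq:g}, for the other plan, over its uniform arrival time. Since $\gamma(2^{i-1})\le K2^{-i}$, its factor is at most $1+K2^{-i}$.

The factor equals $1$ unless the flight of the molecule meets the window in \eqref{eq:g}, which requires $D\le K2^i$. All such molecules together therefore contribute at most $1+K\tau_D$. Hence
\begin{align*}
\langle V_\Gamma,V_{\Gamma'}\rangle\le(1+K\varepsilon_D)(1+K\tau_D)X .
\end{align*}
By \eqref{eq:X} and \eqref{eq:small}, $\Var\,V=o(1/B(\ell))$.

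\emph{The long experiment.} A molecule special in only one plan contributes $1$. A molecule of level $I$ in $\Gamma$ contributes $0$ if it has a lower level in $\Gamma'$. If it has level $I$ in both, it contributes $1/p_{\nu,j_I}$, where $p_{\nu,j}=\bar F(t+1-j-\phi_\nu)$. The lower levels of $\Gamma$ are covered by \eqref{eq:X}, and are independent of level $I$ given $k$. Thus
\begin{align*}
\Ex[\langle U_\Gamma,U_{\Gamma'}\rangle\mid k,k']&\le(1+K\varepsilon_D+K\tau_D)\prod_{\nu=1}^M(1+x_\nu),\\
x_\nu&=\sum_j\frac{\Pr(j_I=j\mid k)\Pr(j'_I=j\mid k')}{p_{\nu,j}} .
\end{align*}
Within distance $2r+2$ of $\mathcal A$, we have $\bar F\asymp\Theta^{-1/2}$ and $f\le K\Theta^{-3/2}$. This has two consequences. First, $x_\nu\le K\sqrt\Theta/r=o(1)$. Second, $\bar F(t-k)=(1+o(1))p_{\nu,j}$ uniformly over $j$ in the $I$th block of $k$.

The probability $\Pr(j_I=j)$ is an average of $r$ values of $\pi_k$, so it is at most $(1+o(1))p_{\nu,j}/Z$. Consequently
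\begin{align*}
\Ex x_\nu=\sum_j\frac{\Pr(j_I=j)^2}{p_{\nu,j}}\le\frac{1+o(1)}{Z}.
\end{align*}
Expanding the product and using \eqref{eq:small},
\begin{align*}
\Var\,U\le(1+o(1))\frac MZ+o\Big(\frac1{B(\ell)}\Big).
\end{align*}
By \eqref{eq:Z}, letting $\eta\to0$ sufficiently slowly completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:aperiodic}}\label{app:aperiodic}

For the second part, choose a large integer $\ell$ and a time $t$ such that no tick in $[t-\ell,t+\ell+1]$ is omitted. Apply Lemma~\ref{lem:remove}(b) and \eqref{eq:sum} with $n=\ell$ and $G=\ell^{5/8}$. This gives $\max_je_j^2\ge(1-o(1))B(\ell)$, which tends to infinity. We turn to the first part.

\emph{The rule.} Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $W_i=P_i^{3/2}$. An arrival at $y\le t$ has true age $t-y$ and apparent age $\hat x=S(t)-S(y)$. The node computes
\begin{align*}
A_i=\frac1{W_i}\sum_{\text{arrivals with }\hat x\le W_i}\mathbf e(\hat x/P_i).
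\end{align*}
Let $i^*$ be the largest $i\ge1$ with $W_i\le S(t)/2$, or $0$ if there is none. Start from $T_{i^*+1}=S(t)$. For $i=i^*,\dots,1$, let $T_i$ be a point of
$$\mathcal C_i=P_i\big(\arg(A_i)/2\pi+\mathbb Z\big)$$
nearest to $T_{i+1}$, with $\arg0=0$. The reading is $\psi_t=T_1$.

\emph{One tone.} Call tone $i$ \emph{accurate} if $\mathcal C_i$ has a point within $P_i/8$ of $t$. We claim that for all sufficiently large $i$ and all $t\ge4W_i/3$,
\begin{align}\label{eq:tone}
\Pr(\text{tone $i$ is not accurate})\le K\exp(-cP_i^{1/4}).
\end{align}
Drop the subscripts on $P,W,A$, and let $\tilde A$ be the statistic $A$ computed with true ages.

The coefficient of $\mathbf e(x/P)$ in $\rho$ is $\alpha=\delta/(4i(i+1))$. Every other frequency of $\rho$ is at distance at least $1/(2P)$ from $1/P$, and the coefficients are absolutely summable. Hence $\int_J\rho(x)\mathbf e(-x/P)\,dx=\alpha|J|+O(P)$ for every interval $J\subset[0,\infty)$.

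The counting function of the schedule differs from $\Lambda$ by at most $2$. Integrating by parts, for $|J|\le W$ we obtain
\begin{align*}
\sum_{\text{releases }s\in J}\mathbf e(-s/P)=\alpha|J|+O(P+W/P).
\end{align*}
Apply this to $J=[t-E-W,t-E]\cap[0,\infty)$ and average over $E$:
\begin{align*}
\Ex\tilde A=\alpha\,\mathbf e(t/P)\,\Ex\Big[\frac{|J|}{W}\mathbf e(-E/P);\,E<\infty\Big]+O(P^{-1/2}).
\end{align*}
We have $|J|=W$ whenever $E\le W/3$. So the last expectation tends to $1-q$ as $i\to\infty$, uniformly in $t\ge4W/3$.

The number of arrivals in an interval of length $x$ is a sum of independent indicators with mean at most $x+1$. By the Chernoff bound, it exceeds $3(x+1)$ with probability at most $e^{-x}$. Likewise, $\tilde A$ is a sum of independent terms bounded by $1/W$, with total variance at most $2/W$. Bernstein's inequality gives $|\tilde A-\Ex\tilde A|\le P^{-1/8}$, except with probability $Ke^{-cP^{5/4}}$.

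For the stopwatch, Bernstein's inequality at integer times, monotonicity and a union bound give, for $1\le z\le H$,
\begin{align}\label{eq:watch}
\Pr\Big(\sup_{0\le x\le\min(t,H)}|S(t)-S(t-x)-x|>z\Big)\le KHe^{-cz^2/H}.
\end{align}
Take $H=2W$ and $z=P^{7/8}$. Outside this event, the sums defining $A$ and $\tilde A$ involve the same arrivals, except for some with true age in $[W-z,W+z]$. The phases of the common terms differ by at most $2\pi P^{-1/8}$. The bounds on the numbers of arrivals then give $|A-\tilde A|\le KP^{-1/8}$.

Since $P^{-1/8}=o(\alpha)$, we conclude that
$$A=\alpha\,\mathbf e(t/P)\,(1-q+o(1)),$$
except with probability $K\exp(-cP^{1/4})$. This proves \eqref{eq:tone}.

\emph{Combining the tones.} We always have $|T_i-T_{i+1}|\le P_i/2$. If $|T_{i+1}-t|\le P_i/4$ and tone $i$ is accurate, the rule selects the point of $\mathcal C_i$ near $t$. Then $|T_i-t|\le P_i/8=P_{i-1}/4$, so the argument can be repeated.

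By \eqref{eq:watch}, $|S(t)-t|\le t^{7/12}$ except with probability $Ke^{-ct^{1/6}}$. For large $t$, this inequality implies $W_{i^*}\le3t/4$ and $|T_{i^*+1}-t|\le P_{i^*}/4$, because $P_{i^*}\asymp t^{2/3}$.

Let $x$ be large, and choose $j$ with $P_j\le x<2P_j$. Suppose also that every tone $i\ge j$ with $W_i\le3t/4$ is accurate. If $j\le i^*$, then
\begin{align*}
|\psi_t-t|\le P_j/8+\sum_{i<j}P_i/2\le x .
\end{align*}
If $j>i^*$, then $|\psi_t-t|\le2P_{i^*}\le x$. Summing \eqref{eq:tone} over $i\ge j$ yields
\begin{align*}
\Pr(|\psi_t-t|>x)\le Ke^{-cx^{1/4}}+Ke^{-ct^{1/6}} .
\end{align*}
After enlarging $K$ to cover bounded $t$ or $x$, this proves \eqref{eq:tail} for $x\le10(t+1)$. For larger $x$, use $|\psi_t-t|\le t+2S(t)$. Bernstein's inequality then bounds the probability by $Ke^{-cx}$.\hfill$\square$

\end{document}
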